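# Risk, Excitation and Inter-Event Time in Barrier-Constrained Learning: Sharp Rates for Plants with One Scheduling Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered Gaussian process learning maintains a control barrier function (CBF) condition by exciting an unknown plant at isolated times. We ask how small the probability of failure can be when events are at least $\Delta$ apart and excitations have amplitude at most $U\ge2$. We consider a fixed horizon, box-constrained inputs, unknown coefficients that depend on one uncontrolled coordinate, and schemes that learn only from noisy event data. Suppose the priors are Matérn with smoothness $\nu>2$ and $\Delta$ is small. For schemes that must certify their inputs, as robust safety filters do, the least risk is $\Delta^{\nu/(2\nu+1)}$ up to a logarithmic factor, however large $U$ is. For schemes that may rely on the validity of the CBF, the least risk has the exact order $\Delta^{(2\nu-1)/(2\nu+1)}U^{-2\nu/(2\nu+1)}$ when $U\le\Delta^{-\nu}$. An explicit controller attains this smaller rate. When an input gain changes sign, its leading loss of margin is the product of two estimation errors.

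**Index Terms.** Control barrier functions, event-triggered learning, Gaussian processes, lower bounds.

## I. Introduction

A control barrier function (CBF) reduces safety to an inequality that is affine in the input [2]. When the coefficients of this inequality are unknown, they can be modeled by Gaussian processes (GPs). A safety filter then accepts only inputs that satisfy the inequality throughout a confidence band. Such a filter needs new data to remain feasible.

Lederer, Begzadić, Hirche, Cortés and Herbert [1] collect these data at triggering times, using an instantaneous excitation of finite amplitude. They assume that the CBF is valid, and they propose to lengthen the time between events by raising the amplitude. Their inter-event bound [1, Prop. 3] contains a Lipschitz constant that depends on the data and on the event index. It therefore leaves open which combinations of risk, amplitude and inter-event time are achievable. We determine them on a family of plants for which lower and upper bounds can be matched.

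*Related Work:* Castañeda et al. [3] maintain a certified safe direction, assuming that the input gain of the barrier never vanishes. Mestres and Cortés [4, Prop. 4.2] prove feasibility of robust filters when the model errors are small compared with the CBF margin. Capone et al. [5] give a sampling rate that suffices for safety when a margin is known, and they allow the inequality to fail during exploration. The recent filter of Mesbah and Verginis [6] relies on an input only while the sign of its gain is certified. These works treat general nonlinear plants. They do not bound from below the risk of arbitrary schemes.

The closest lower bound is due to Gangrade et al. [7]. They show that testing the feasibility of a fixed unknown linear program takes a number of samples that is inverse quadratic in its margin. Our bound for certified schemes rests on the same testing obstruction. Saligrama [8] gives information-theoretic bounds on the regret of safe adaptive controllers. To our knowledge, neither the faster rate obtained here without certification nor its dependence on the amplitude was known.

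We use standard tools: two-point testing, local polynomial regression [9], and the Kac–Rice method [10]. Quotients of derivatives at a vanishing gain are familiar from tracking through singular points [11]. Our damping term resembles that of input-to-state safety [12]. Decisions that converge faster than the underlying estimates also occur in classification [13].

*Contribution:* We study plants whose coefficients depend on one uncontrolled coordinate, and schemes that see the plant only through noisy event data. The horizon is fixed, the inputs between events lie in a box, and the priors are Matérn with $\nu>2$. For a small inter-event time $\Delta$ and amplitude $U\ge2$, we prove the following.

- The least risk of a certified scheme has order $\Delta^{\nu/(2\nu+1)}$, up to a factor $\sqrt{\log(1/\Delta)}$. Unlimited amplitude does not improve this rate.
- For $U\le\Delta^{-\nu}$, every scheme violates the inequality of a valid CBF with probability at least of order $\Delta^{(2\nu-1)/(2\nu+1)}U^{-2\nu/(2\nu+1)}$. For a sufficiently steep class-$\mathcal K$ function, the same bound holds for leaving the safe set.
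- An explicit scheme attains this order, and so improves on every certified scheme by a power of $\Delta$. For $\nu>3$, it does so with excitations that also satisfy the inequality after an initial data collection phase.

*Outline:* Section II describes the plants and the two notions of risk. Section III states the bounds and constructs the scheme. Section IV evaluates them for common kernels, and Section V lists what remains open. All proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Notation

Fix a horizon $T>0$ and put $I=[-1,T+1]$. The norm $\|f\|_{C^2}$ is the largest of the suprema of $|f|,|f'|,|f''|$ on $I$. The map $\operatorname{sat}$ is the projection onto $[-1,1]$, and $\operatorname{sgn}0=1$.

The letter $C$ denotes positive constants that may change between lines. These constants, and the threshold implied by "small $\Delta$", depend only on $T$, the number of inputs, the noise variance, the kernels and $\nu$. They never depend on $\Delta$ or $U$. We write $x\asymp y$ if $y/C\le x\le Cy$, and we put $\Lambda=\log(1/\Delta)$.

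### B. Problem Setting

Consider the control-affine plant
$$
\dot\theta=1,\qquad \dot z=-\alpha(z)+h(\theta,u),\qquad h(\theta,u)=c_0(\theta)+\sum_{j=1}^m c_j(\theta)u_j. \tag{1}
$$
Here $m\ge1$, $\theta(0)=0$, $z(0)\in[0,1]$, and $\alpha$ is a known Lipschitz extended class-$\mathcal K_\infty$ function. We identify the scheduling variable $\theta$ with time. The barrier is $\psi=z$, so the CBF inequality reads
$$
h(t,u(t))\ge0. \tag{2}
$$
It keeps the state in $\{z\ge0\}$. This safe set is unbounded, as is the one in the cruise control example of [1].

**Assumption 1.** The functions $\mathbf c=(c_0,\dots,c_m)$ are independent, centered, stationary GPs. Their kernels $k_j$ are either all Matérn with a common smoothness $\nu\in(2,\infty)$, or all squared exponential, in which case we write $\nu=\infty$.

These kernels have the four derivatives required in [1]. They are positive, and their sample paths are $C^2$. Their spectral densities $S_j$ are continuous and positive, with $S_j(\xi)\asymp(1+|\xi|)^{-2\nu-1}$ for finite $\nu$ [14].

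The input set is $\mathcal U=[-1,1]^m$. Define
$$
\Phi(t)=\max_{u\in\mathcal U}h(t,u)=c_0(t)+\sum_{j=1}^m|c_j(t)|,\qquad \eta=\min_I\Phi,\qquad \mathcal V=\{\eta>0\}.
$$
The event $\mathcal V$ says that the CBF is valid, which is the standing assumption of [1]. It has a fixed positive probability, so conditioning on it changes only constants.

**Definition 1.** A *$(\Delta,U)$-scheme* chooses event times $t_n\in[-1,T]$ with $t_{n+1}-t_n\ge\Delta$, and excitations $v_n\in\mathbb R^m$ with $\|v_n\|_\infty\le U$. It observes
$$
y_n=h(t_n,v_n)+\omega_n,
$$
where the $\omega_n$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\mathbf c$, and $\sigma>0$. Each pair $(t_n,v_n)$ is a measurable function of the earlier observations and an independent random seed. The control $u(t)\in\mathcal U$ is right-continuous and is determined by the seed and the observations up to time $t$.

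As in [1], an excitation lasts for an instant, does not move the state, and may leave $\mathcal U$. The interval $[-1,0)$ supplies initial data. The scheme does not read $z$, since differentiating an exact record of $z$ would bypass the measurement noise. On (1), the trigger, the excitation and the filter constraint of [1] do not depend on $z$ either.

Let $\tau_v=\inf\{t\ge0:h(t,u(t))<0\}$ be the first violation time. By right-continuity, a violation always persists over an interval.

**Definition 2.** The *least risk* is
$$
R(\Delta,U)=\inf\ \mathbb P(\mathcal V,\ \tau_v<T),
$$
where the infimum is over $(\Delta,U)$-schemes. A *certified* scheme also has an alarm time $\tau_a\in[0,\infty]$, which is a stopping time of its information. The *least certified risk* is
$$
R_{\rm c}(\Delta,U)=\inf\big[\mathbb P(\tau_v<\min\{\tau_a,T\})+\mathbb P(\mathcal V,\ \tau_a<T)\big].
$$

For a robust GP filter, $\tau_a$ is the first time of infeasibility. The first term of $R_{\rm c}$ is then at most the probability that the confidence band fails. The second is the probability of losing feasibility although the CBF is valid. A scheme judged by $R$ owes no guarantee when the CBF is invalid, so it can use validity as information.

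## III. Limits and Optimal Design of Event-Triggered Learning

Section III-A introduces the relevant error scales, and Section III-B states the lower bounds. Sections III-C and III-D construct a matching scheme. Section III-E combines the results.

### A. Resolution of the Data

Unless stated otherwise, we assume
$$
2\le U\le\Delta^{-\nu}, \tag{3}
$$
which for $\nu=\infty$ means $2\le U<\infty$. Define the window lengths
$$
\ell_0=\Delta^{1/(2\nu+1)},\qquad \ell_1=(\Delta/U^2)^{1/(2\nu+1)},
$$
both equal to $1$ if $\nu=\infty$, and the errors
$$
\epsilon_0=\sqrt{\Delta/\ell_0},\qquad \epsilon_1=\frac{\sqrt{\Delta/\ell_1}}{U},\qquad \epsilon'=\frac{\epsilon_0}{\ell_0}. \tag{4}
$$
These are the scales at which the data resolve the drift $c_0$, the gains $c_1,\dots,c_m$, and the slope of the drift, respectively. Only $\epsilon_1$ improves with $U$.

We have $\Delta\le\ell_1\le\ell_0$ and $\epsilon_1\le\epsilon_0\le\epsilon'$. For finite $\nu$, we also have $\epsilon_i=\ell_i^\nu$ and
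$$
\epsilon_0=\Delta^{\frac{\nu}{2\nu+1}},\qquad \epsilon_1\epsilon'=\Delta^{\frac{2\nu-1}{2\nu+1}}U^{-\frac{2\nu}{2\nu+1}}. \tag{5}
$$

### B. Lower Bounds

A certificate has to distinguish a slightly positive margin from a slightly negative one. This requires knowledge of the drift, which a large excitation does not supply.

**Proposition 1.** Under Assumption 1, $R_{\rm c}(\Delta,U)\ge\epsilon_0/C$ for small $\Delta$ and every $U\le\infty$.

Without a certificate, a smaller obstruction remains. Near a zero of a gain, the scheme does not know on which side of the zero it is. It must choose an input that works on both sides, and that input depends on the slope of the drift.

**Proposition 2.** Under Assumption 1 and (3), $R(\Delta,U)\ge\epsilon_1\epsilon'/C$ for small $\Delta$. If moreover $\alpha(z)=\lambda z$ with $\lambda\ge3072/(\epsilon_1\epsilon')$, then every $(\Delta,U)$-scheme satisfies
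$$
\mathbb P\big(\mathcal V,\ z(t)<0\text{ for some }t\in[0,T)\big)\ge\epsilon_1\epsilon'/C.
$$

For $m=1$, the proofs of the bounds on $R$ and $R_{\rm c}$ do not use $|u(t)|\le1$. Enlarging $\mathcal V$ only increases the risk of a scheme. Both bounds therefore also hold for a single unconstrained input, as in the filter of [1].

### C. Crossing a Sign Change

When the signs of all gains are known, the input $u_j=\operatorname{sgn}c_j$ achieves $h=\Phi\ge\eta$. No estimate of the drift is needed.

When one sign is uncertain, a zero $t^*$ of that gain is usually nearby. At $t^*$, validity makes every value of the corresponding input safe. We choose the value that makes $h$ nearly constant in time, which carries this guarantee from $t^*$ to the present.

**Lemma 1.** Let $\bar c$ and $c$ be $C^2$ on the segment between $t^*$ and $t$, with $c(t^*)=0$. Suppose that on this segment
$$
|c'|\ge b_*>0,\qquad |\bar c''|+|c''|\le M,\qquad \bar c+|c|\ge\eta.
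$$
Let the numbers $\hat c,\hat a,\hat b$ satisfy
$$
|\hat c-c(t)|\le e,\qquad |\hat a-\bar c'(t)|+|\hat b-c'(t)|\le e',\qquad \hat b\,c'(t)>0.
$$
Then, for every $\gamma>0$, the input
$$
u=\operatorname{sat}\left(-\frac{\hat a}{\hat b}+\gamma\frac{\hat c}{|\hat b|}\right) \tag{6}
$$
satisfies
$$
\bar c(t)+c(t)u\ \ge\ \eta-\frac{(e'+\gamma e)^2}{4\gamma b_*}-\frac{Mc(t)^2}{2b_*^2}. \tag{7}
$$

For $\gamma=e'/e$, the first loss in (7) is $ee'/b_*$. The second is of order $e^2$ when $|c(t)|$ is of order $e$. The law (6) uses neither the value of $\bar c$ nor the margin $\eta$.

### D. An Order-Optimal Learning Scheme

In this subsection $\nu$ is finite. For squared exponential kernels, any finite $\nu>2$ may be used in (3) and (4), because the proofs need only the upper bound $S_j(\xi)\le C(1+|\xi|)^{-2\nu-1}$ on the spectral decay.

Call $n\Delta$, $n\in\mathbb Z$, a *slot* of type $n\bmod(m+1)$. We attach an independent noise variable to every slot, whether or not it is sampled. For a sign vector $\chi\in\{\pm1\}^m$, the excitation of type $0$ is $v^0=\chi$. The excitation $v^j$ of type $j\ge1$ is $\chi$ with its $j$th entry multiplied by $U$. Put
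$$
q=\lceil\nu\rceil,\qquad K=2qm+1,\qquad L_i=(m+1)(q+1)\lceil\ell_i/\Delta\rceil\Delta,\quad i=0,1.
$$
An *$i$-block* is an interval $J=[nL_i,(n+1)L_i)$. We write $J^+$ for the union of the next $K$ such blocks. Note that $\ell_i\le L_i\le C\ell_i$.

Given $J$ and $\chi$, let $p_j$ be the least-squares polynomial of degree at most $q$ for the observations that $v^j$ would produce at the type-$j$ slots of $J$. Define
$$
\hat c_j=\chi_j\frac{p_j-p_0}{U-1}\quad(j\ge1),\qquad \hat c_0=p_0-\sum_{j=1}^m\chi_j\hat c_j. \tag{8}
$$
A block is *complete* if all its slots were sampled with the same $\chi$. The scheme can then compute (8).

**Lemma 2.** For an $i$-block $J$, let
$$
W_J=\frac1{\epsilon_i}\max_\chi\ \max_{i\le j\le m}\ \sup_{J^+}\big(|\hat c_j-c_j|+\ell_i|\hat c_j'-c_j'|\big).
$$
Under Assumption 1 and (3), $\mathbb E W_J^2\le C$ and $\mathbb P(W_J>x)\le4e^{-x^2/C}$ for all $x>0$.

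The variables $W_J$ do not depend on which slots are actually sampled. This lets us analyze an adaptive sampling rule.

**Algorithm 1.** Set $\vartheta=\Lambda\epsilon_1$ and $\gamma=\epsilon'/\epsilon_1$. Sample every slot in $[-1,0)$ with sign vector $(1,\dots,1)$. At each $t\in[0,T]$, proceed as follows.

1. Among the last $K$ finished $1$-blocks, take the latest complete one and compute the values $\hat c_j(t)$, $j\ge1$. Do the same with $0$-blocks to compute the slopes $\hat b_j=\hat c_j'(t)$, $j\ge0$. Use zeros if no complete block is available.
2. Put $\chi_j=\operatorname{sgn}\hat c_j(t)$. Call channel $j$ *resolved* if $|\hat c_j(t)|>\vartheta$.
3. If channel $j$ is resolved, set $u_j=\chi_j$. Otherwise use (6) with $\hat c=\hat c_j(t)$, $\hat b=\hat b_j$ and $\hat a=\hat b_0+\sum_{l\notin\{0,j\}}\chi_l\hat b_l$, or set $u_j=0$ if $\hat b_j=0$.
4. If $t$ is a slot, the *periodic variant* samples it with sign vector $(1,\dots,1)$. The *cautious variant* samples it with $\chi$ if all channels are resolved, and skips it otherwise.

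The resulting input is bounded and piecewise rational in $t$. We apply its right limit, which is determined by the same data.

**Proposition 3.** Under Assumption 1 and (3), for small $\Delta$, the periodic variant satisfies
$$
\mathbb P(\mathcal V,\ \tau_v<T)\le C\epsilon_1\epsilon'.
$$
If $\nu>3$, the cautious variant satisfies the same bound, even if every excitation with $t_n\ge0$ and $h(t_n,v_n)<0$ is also counted as a violation.

The sampling rule does not depend on $u(t)$. Algorithm 1 can therefore serve as a fallback for a robust filter, with Step 3 used only when that filter is infeasible. The risk then grows by at most the failure probability of the filter's confidence band.

### E. The Trade-Off

**Theorem 1.** Consider the plant (1) under Assumption 1, and let $\Delta$ be small.

(a) For Matérn kernels and $2\le U\le\Delta^{-\nu}$,
$$
R(\Delta,U)\asymp\Delta^{\frac{2\nu-1}{2\nu+1}}\,U^{-\frac{2\nu}{2\nu+1}}.
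$$

(b) For Matérn kernels and $2\le U\le\infty$,
$$
C^{-1}\Delta^{\frac{\nu}{2\nu+1}}\le R_{\rm c}(\Delta,U)\le C\Delta^{\frac{\nu}{2\nu+1}}\sqrt{\log(1/\Delta)}.
$$

(c) For squared exponential kernels and $U\ge2$, we have $R(\Delta,U)\ge\Delta/(CU)$ and $R_{\rm c}(\Delta,U)\ge\sqrt\Delta/C$. The upper bounds of (a) and (b) hold on their stated ranges for every finite $\nu>2$.

The exponents do not depend on the number of inputs. Even at fixed amplitude, the Matérn risks satisfy $R_{\rm c}/R\ge\Delta^{-(\nu-1)/(2\nu+1)}/C$.

## IV. Evaluation for Common Kernels

Both risks are nondecreasing in $\Delta$. Theorem 1 therefore gives the longest inter-event time compatible with a risk $\delta$. For fixed $U\ge2$ and $\delta\to0$, its order is as follows.

| Kernel | Certified schemes | All schemes |
|---|---|---|
| Matérn $\nu$ | $\delta^{2+1/\nu}$ | $\delta^{\frac{2\nu+1}{2\nu-1}}U^{\frac{2\nu}{2\nu-1}}$ |
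| Matérn $5/2$ | $\delta^{12/5}$ | $\delta^{3/2}U^{5/4}$ |
| Matérn $7/2$ | $\delta^{16/7}$ | $\delta^{4/3}U^{7/6}$ |
| Squared exponential | $\delta^2$ | $\delta U$ |

Each entry is an upper limit, up to a constant independent of $U$. The Matérn entries are attained up to constants in the last column, and up to logarithms in the middle column. The last row is attained up to a factor $\delta^{o(1)}$.

The middle column limits any strengthening of [1, Prop. 3]. For $m=1$, stop the algorithm of [1] with an alarm when its filter becomes infeasible or it requests two events less than $\Delta$ apart. With a nominal input that does not depend on $z$, Proposition 1 applies. Under a squared exponential prior, no tuning of the excitation then gives risk $\delta$ with $\Delta$ of larger order than $\delta^2$.

This is consistent with the benefit of amplitude seen in the simulation of [1], where the gain is a nonzero constant. A guarantee under the prior must also cover gains that change sign. The last column shows that amplitude remains useful for such plants once the controller relies on validity.

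## V. Conclusions

For the plants (1) with Matérn priors and $2\le U\le\Delta^{-\nu}$, we found the exact order of the least probability of violating a valid CBF inequality. The least certified risk is polynomially larger, and its exponent does not depend on the amplitude.

Several questions remain open. The certified bounds differ by $\sqrt{\log(1/\Delta)}$. We have not determined $R$ for $U>\Delta^{-\nu}$, and our guarantee for safe excitations needs $\nu>3$. For $m\ge2$, the lower bounds use the input constraints. The bound on leaving the safe set needs a steep $\alpha$. Finally, the upper bounds do not cover coefficients that depend on controlled coordinates.

## Appendix

We use three standard facts.

- **(F1)** For probability measures $P,Q$ and an event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. This is the Bretagnolle–Huber inequality [9, Ch. 2].
- **(F2)** The support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (RKHS) [15].
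- **(F3)** A continuous seminorm $N$ of a centered Gaussian vector in such a space has $\mathbb EN^2<\infty$ and $\mathbb P(N>x)\le4\exp(-x^2/(8\mathbb EN^2))$ [16, Sec. 3.1].

### A. A Pairing Lemma

Both lower bounds pair plants that are hard to distinguish but require different decisions. We first show that such pairs carry enough prior mass.

Let $t\in[T/4,T/2]$, $\beta=\epsilon_1/64$ and $\bar c=c_0+\sum_{j\ge2}c_j$. Let $\mathcal N_t(r)$ be the set of plants with
$$
\|c_1-(\cdot-t)\|_{C^2}\le r,\qquad \|\bar c\|_{C^2}\le r,\qquad \|c_j-1\|_{C^2}\le r\quad(j\ge2).
$$
Write
$$
A=\bar c(t),\quad a=\bar c'(t),\quad B=c_1(t),\quad b=c_1'(t),\quad D=A-aB/b,
$$
and let $\mathcal Z_t=\mathcal N_t(1/4)\cap\{|B|\le2\beta\}$.

On $\mathcal Z_t$ we have $3/4\le c_1'\le5/4$. For small $\Delta$, the function $c_1$ therefore has a unique zero $t^*$ in $I$, with $|t^*-t|\le3\beta$ and $t^*\in(0,T)$. Since $|\bar c'|\le1/4$, the function $\Phi=\bar c+|c_1|$ is smallest at $t^*$.

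The function $w=\bar c-(a/b)c_1$ satisfies $w(t)=D$, $w'(t)=0$, $w(t^*)=\eta$ and $|w''|\le1/3$. Hence, on $\mathcal Z_t$,
$$
|\eta-D|\le2\beta^2,\qquad h(t,u)\le A+Bu_1=D+B(u_1+a/b)\quad(u\in\mathcal U). \tag{9}
$$

Fix a real, even Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform is supported in $[-1,1]$. Put $\phi_i=\phi((\cdot-t)/\ell_i)$. We consider two maps $\Psi_t$ on plants.

- **Map I** subtracts $3\epsilon_0\phi_0$ from $c_0$. It lowers $D$ by $3\epsilon_0$ and leaves the gains unchanged.
- **Map II** subtracts $3\beta\phi_1$ from $c_1$ and adds $\epsilon'(\cdot-t)\phi_0+d\phi_0$ to $c_0$, where $d=[(a+\epsilon')(B-3\beta)-aB]/b$. It sends $(a,B,b,D)$ to $(a+\epsilon',B-3\beta,b,D)$. On $\mathcal Z_t$ we have $|d|\le C\epsilon_0$.

Given $0<\rho\le\epsilon_0$, call $(\mathbf c,\Psi_t\mathbf c)$ a *hard pair* if both plants lie in $\mathcal Z_t$ and the first has $B\in[\beta,2\beta]$ and $D\in[\rho,2\rho]$. Let $P_{\mathbf c}$ be the law of the seed and all observations when the plant is $\mathbf c$.

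**Lemma 3.** Fix one of the two maps, and let $\Delta$ be small.

(i) Every hard pair satisfies $P_{\mathbf c}(E)+P_{\Psi_t\mathbf c}(E^c)\ge1/C$ for every $(\Delta,U)$-scheme and every event $E$. For Map I, this holds with unrestricted excitations.

(ii) If a measurable $f\ge0$ satisfies $f(\mathbf c)+f(\Psi_t\mathbf c)\ge1$ for all $t\in[T/4,T/2]$ and all hard pairs, then $\mathbb Ef(\mathbf c)\ge\rho/C$.

*Proof.* (i) By the chain rule, $\mathrm{KL}(P_{\mathbf c}\|P_{\Psi_t\mathbf c})$ is $1/(2\sigma^2)$ times the expected sum of the squared changes in $h(t_n,v_n)$. For a Schwartz function $\varphi$, times that are $\Delta$-separated, and $\ell\ge\Delta$,
$$
\sum_n\varphi((t_n-t)/\ell)^2\le C\ell/\Delta.
$$
The change in $c_0$ thus contributes at most $C\epsilon_0^2\ell_0/\Delta=C$. The change in $c_1$, which is absent for Map I, contributes at most $CU^2\epsilon_1^2\ell_1/\Delta=C$. Now apply (F1).

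(ii) *Step 1: five Gaussian coordinates.* The squared RKHS norm of $g$ for the kernel $k_j$ is a constant multiple of $\int|\widehat g|^2/S_j$. Let $g=\epsilon_i\varphi((\cdot-t)/\ell_i)$, where $\varphi(s)$ is $\phi(s)$ or $s\phi(s)$. Its squared norm is at most
$$
C\epsilon_i^2\ell_i\max_{|\xi|\le1/\ell_i}S_j(\xi)^{-1}\le C.
$$
For a sufficiently small constant $\kappa>0$, the functions
$$
g_1=\kappa\epsilon_1\phi_1,\quad g_2=\kappa\epsilon'(\cdot-t)\phi_0,\quad g_3=\kappa\epsilon_0\phi_0,\quad g_4=g_5=\kappa\phi(\cdot-t)
$$
therefore have squared norms that sum to at most one in each RKHS.

By Cauchy–Schwarz, subtracting any of the products $g_l\otimes g_l$ from $k_j$, each at most once, leaves a positive semidefinite kernel. We may thus realize the prior as
$$
c_1=\tilde c_1+X_1g_1+X_4g_4,\qquad c_0=\tilde c_0+X_2g_2+X_3g_3+X_5g_5,
$$
and $c_j=\tilde c_j$ for $j\ge2$. Here $X$ is standard normal in $\mathbb R^5$ and independent of $\tilde{\mathbf c}$. Since $\nu>2$, the functions $g_1,g_2,g_3$ tend to zero in $C^2$ as $\Delta\to0$, uniformly in $t$ and $U$.

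*Step 2: the remainder.* Let $M_\phi\ge1$ bound $|\phi|,|\phi'|,|\phi''|$ on $\mathbb R$, and put $r_0=1/(24M_\phi)$. An affine function multiplied by $\phi(\cdot/n)$ lies in each RKHS, and it converges to that affine function in $C^2(I)$ as $n\to\infty$. By (F2) and a finite cover of $[T/4,T/2]$,
$$
\delta_0:=\inf_t\mathbb P(\mathbf c\in\mathcal N_t(r_0))>0.
$$
Choose $M_0$ with $\mathbb P(\|X\|_\infty>M_0)\le\delta_0/2$. These constants do not depend on $\kappa$, so we may also require $\kappa M_0M_\phi\le r_0/2$. For small $\Delta$ it follows that
$$
\mathbb P(\tilde{\mathbf c}\in\mathcal N_t(2r_0))\ge\delta_0/2.
$$

*Step 3: the volume of hard pairs.* Fix $\tilde{\mathbf c}\in\mathcal N_t(2r_0)$, and mark its quantities by tildes. Since $\phi'(0)=0$,
$$
b=\tilde b,\quad a=\tilde a+\kappa\epsilon'X_2,\quad B=\tilde B+\kappa\epsilon_1X_1+\kappa X_4,\quad A=\tilde A+\kappa\epsilon_0X_3+\kappa X_5.
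$$
Let $H$ be the set of $X$ with $|X_1|,|X_2|,|X_3|\le1$, $B\in[\beta,2\beta]$ and $D\in[\rho,2\rho]$. Integrating first over $X_5$ and then over $X_4$ shows that $H$ has volume $8\beta\rho/\kappa^2$. On $H$, both $A$ and $B$ tend to zero with $\Delta$. Hence $\kappa|X_4|,\kappa|X_5|\le3r_0$ for small $\Delta$.

In these coordinates, Map I translates $X_3$. Map II translates $X_1$ and $X_2$, and shifts $X_3$ by an amount that does not depend on $X_3$. Both maps are volume-preserving bijections, and all their shifts on $H$ are at most $C/\kappa$.

Thus $H$ and its image lie in a fixed bounded set, on which the density of $X$ is at least $1/C$. The corresponding plants lie in $\mathcal N_t(2r_0+3r_0M_\phi+o(1))$, which is contained in $\mathcal N_t(1/4)$. Every $X\in H$ therefore gives a hard pair. Integrating over $H$ and its image, and then over $\tilde{\mathbf c}$, yields
$$
\mathbb E[f\mathbf 1_{\mathcal Z_t}]\ge\beta\rho/C.
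$$

*Step 4: summation.* The zero $t^*$ is unique, so the sets $\mathcal Z_t$ are disjoint for times spaced $7\beta$ apart. There are at least $T/(28\beta)$ such times in $[T/4,T/2]$. Summing over them proves (ii). ∎

### B. Proof of Proposition 1

Use Map I and $\rho=\epsilon_0$. Define $\ell_1,\epsilon_1,\beta$ with $U=2$, whatever amplitude the scheme uses.

Since $2\beta^2<\rho$, (9) shows that the first plant of a hard pair is valid and the second has $\Phi(t^*)<0$. The two plants share $t^*$. Let $E=\{\tau_a\le t^*\}$. For the first plant, $E$ is an alarm before $T$ on $\mathcal V$. For the second, no input satisfies (2) at $t^*$, so $E^c$ implies $\tau_v<\min\{\tau_a,T\}$.

By Lemma 3(i), a constant multiple of
$$
f(\mathbf c)=P_{\mathbf c}(\tau_v<\min\{\tau_a,T\})+\mathbf 1_{\mathcal V}(\mathbf c)P_{\mathbf c}(\tau_a<T)
$$
satisfies the hypothesis of Lemma 3(ii). Hence $\mathbb Ef\ge\epsilon_0/C$. ∎

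### C. Proof of Proposition 2

Use Map II and $\rho=\beta\epsilon'/8=\epsilon_1\epsilon'/512$. Since $\rho\ge8\beta^2$, both plants of a hard pair are valid by (9).

We claim that no real number $x$ satisfies $A+Bx\ge-\rho$ for both plants. In terms of $a,b$ of the first plant, the two inequalities would give
$$
x+\frac ab\ge-\frac{3\rho}\beta,\qquad x+\frac{a+\epsilon'}b\le\frac{3\rho}\beta.
$$
Then $\epsilon'/b\le6\rho/\beta=3\epsilon'/4$, which contradicts $b\le5/4$.

By Lemma 3(i), for any statistic $x$ of the seed and the data, the probabilities of $A+Bx<-\rho$ under the two plants sum to at least $1/C$. Take $x=u_1(t)$. By (9), this event implies $\tau_v<T$. Apply Lemma 3(ii) to a multiple of $\mathbf 1_{\mathcal V}(\mathbf c)P_{\mathbf c}(\tau_v<T)$ to obtain $R\ge\rho/C$.

For the second claim, take
$$
x=\frac1\mu\int_0^te^{-\lambda(t-s)}u_1(s)\,ds,\qquad \mu=\frac{1-e^{-\lambda t}}\lambda.
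$$
On $\mathcal Z_t$ we have $h(s,u(s))\le A+Bu_1(s)+2|t-s|$. Solving (1) gives
$$
z(t)\le e^{-\lambda t}+\mu(A+Bx)+2\lambda^{-2}.
$$
The hypothesis on $\lambda$ is $\lambda\ge6/\rho$. For small $\Delta$, it implies $e^{-\lambda t}\le\lambda^{-2}$ and $\mu\ge1/(2\lambda)$. Hence $A+Bx<-\rho$ forces
$$
z(t)<3\lambda^{-2}-\rho/(2\lambda)\le0.
$$
Lemma 3(ii) applies as before. ∎

### D. Proof of Lemma 1

The case $t=t^*$ is immediate. Otherwise we may assume $c(t)>0$, by changing the signs of $c,\hat c,\hat b,u$ together. Put $d=t-t^*$. Then $d$, $c'$ and $\hat b$ have the same sign, and $c(t)\ge b_*|d|$.

If $u=1$, the left side of (7) equals $\bar c(t)+|c(t)|\ge\eta$. If $u<1$, then $u$ is at least the argument of $\operatorname{sat}$ in (6). This means
$$
\operatorname{sgn}(d)(\hat a+\hat bu)\ge\gamma\hat c.
$$
Let $w=\bar c+uc$, with $u$ held fixed. Since $|u|\le1$,
$$
d\,w'(t)\ge|d|(\gamma\hat c-e')\ge\gamma b_*d^2-(e'+\gamma e)|d|\ge-\frac{(e'+\gamma e)^2}{4\gamma b_*}.
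$$
Taylor's theorem gives $w(t)\ge w(t^*)+d\,w'(t)-Md^2/2$. Finally, $w(t^*)=\bar c(t^*)\ge\eta$ and $|d|\le c(t)/b_*$. ∎

### E. Proof of Lemma 2

Rescale $J$ to $[0,1)$, so that $J\cup J^+$ becomes $[0,K+1)$. All norms in this proof are taken on this rescaled interval.

Each type has $n\ge q+1$ equally spaced slots in $J$, with $n\asymp\ell_i/\Delta$. The normalized Gram matrix of $1,s,\dots,s^q$ on these slots is positive definite, and it tends to the Hilbert matrix as $n\to\infty$. Its inverse is therefore uniformly bounded. The least-squares operator $\Pi_j$ thus reproduces polynomials of degree at most $q$, is uniformly bounded from the supremum norm to $C^2$, and satisfies
$$
\mathbb E\|\Pi_j\omega\|_{C^1}^2\le C/n\le C\Delta/\ell_i.
$$

Let $e_\xi(s)=\exp(\mathrm i\xi L_is)$. In the Sobolev norm $H^2$,
$$
\|e_\xi-\Pi_je_\xi\|_{H^2}\le C\min\{|\xi L_i|^{q+1},|\xi L_i|^2\}.
$$
For $|\xi L_i|\le1$ this follows by subtracting the Taylor polynomial of degree $q$, and otherwise from the boundedness of $\Pi_j$. The embedding $H^2\subset C^1$ and the spectral representation of $c_l$ give
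$$
\mathbb E\|c_l-\Pi_jc_l\|_{C^1}^2\le C\int\min\{|\xi L_i|^{2q+2},|\xi L_i|^4\}\,|\xi|^{-2\nu-1}d\xi\le C\ell_i^{2\nu}=C\epsilon_i^2.
$$
The integral converges because $2<\nu<q+1$.

Put $E_j=p_j-h(\cdot,v^j)$. Its root mean square $C^1$ norm is at most $C(\epsilon_i+\sqrt{\Delta/\ell_i})$ for $j=0$, and at most $C(U\epsilon_i+\sqrt{\Delta/\ell_i})$ for $j\ge1$. By (8),
$$
\hat c_j-c_j=\chi_j\frac{E_j-E_0}{U-1},\qquad \hat c_0-c_0=E_0-\sum_{j\ge1}\chi_j(\hat c_j-c_j).
$$
Now $U-1\ge U/2$, and there are finitely many sign vectors. So (4) yields $\mathbb EW_J^2\le C$. Since $W_J$ is a seminorm of $(\mathbf c,\omega)$, the tail bound follows from (F3). ∎

### F. Proof of Proposition 3

We first bound the margin lost by the controller, and then the probability that $\eta$ is smaller than this loss. Throughout, we use that any power of $\Lambda$ times a positive power of $\ell_0$ tends to zero.

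*Step 1: a good event.* Let $\mathcal G$ be the event that $\|c_j\|_{C^2}\le\Lambda$ for all $j$, and $W_J\le\Lambda$ for all blocks meeting $I$. By Lemma 2 and (F3),
$$
\mathbb P(\mathcal G^c)\le C\Delta^{-1}e^{-\Lambda^2/C}\le\Delta^{\nu+1}\le\epsilon_1\epsilon'.
$$
On $\mathcal G$, values computed from a complete $1$-block have error at most $\vartheta$. A resolved channel then has the correct sign, and an unresolved channel has $|c_j(t)|\le2\vartheta$.

*Step 2: complete blocks are available.* This is automatic for the periodic variant, for which we put $\mathcal F_0=\mathcal F_1=\emptyset$.

For the cautious variant, work on $\mathcal G$ and suppose that value estimates have been available on $[0,t)$. A block in $[-1,t)$ is then complete if it lies in negative time, or if $\min_{j\ge1}|c_j|>2\vartheta$ throughout it.

Suppose none of the last $K$ finished $i$-blocks is complete. Then some channel $j$ has $|c_j|\le2\vartheta$ somewhere in each of $2q+1$ of these blocks. Taking every other one gives $q+1$ such points, separated by at least $L_i$.

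The $K$ blocks form $J^+$ for the preceding block $J$. Since $W_J\le\Lambda$, the function $c_j$ is within $\Lambda\epsilon_i$ of a polynomial of degree at most $q$ on $J^+$. That polynomial has magnitude at most $3\Lambda\epsilon_i$ at the $q+1$ points. Lagrange interpolation gives $|c_j|\le C_1\Lambda\epsilon_i$ on $J^+$, for a fixed constant $C_1$.

Let $\mathcal F_i$ be the event that some gain satisfies this bound at three consecutive endpoints of $i$-blocks in $I$. By induction over the blocks, values are always available on $\mathcal G\setminus\mathcal F_1$. Slopes are always available if, in addition, $\mathcal F_0$ does not occur.

At three such endpoints, the value and the first and second difference quotients of $c_j$ are bounded by $C\Lambda\ell_i^\nu$, $C\Lambda\ell_i^{\nu-1}$ and $C\Lambda\ell_i^{\nu-2}$. Their covariance matrix converges to that of $(c_j,c_j',c_j'')$, which is nonsingular because $S_j>0$. Their joint density is therefore bounded. A union bound over the endpoints gives, for $\nu>3$,
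$$
\mathbb P(\mathcal F_i)\le C\Lambda^3\ell_i^{3\nu-4}\le\ell_i^{2\nu-1}.
$$
In particular,
$$
\mathbb P(\mathcal F_1)+\vartheta\,\mathbb P(\mathcal F_0)\le C\epsilon_1\epsilon'. \tag{10}
$$

On $\mathcal G\setminus\mathcal F_1$, every cautious excitation with $t_n\ge0$ has correct signs and entries of magnitude at least one. Hence $h(t_n,v_n)\ge\Phi(t_n)$, which is positive on $\mathcal V$.

*Step 3: degenerate zeros.* Put $r=\Lambda^2(\sqrt{\epsilon_1}+\epsilon')$. Let $\mathcal D$ be the event that all gains have $C^2$ norm at most $\Lambda$, and that some $s\in I$ and $j\ge1$ satisfy $|c_j(s)|\le2\vartheta$ together with one of the following:

- $|c_j'(s)|\le r$;
- $|c_l(s)|\le2\vartheta$ for another gain $c_l$.

In the first case, a point of a fixed grid of mesh $r$ has $|c_j'|\le2\Lambda r$ and $|c_j|\le2\vartheta+2\Lambda r^2$. At a fixed point, $c_j$ and $c_j'$ are independent nondegenerate Gaussians. This case therefore has probability at most $C\Lambda(\vartheta+\Lambda r^2)$.

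In the second case, a point of a fixed grid of mesh $\epsilon_1$ has $|c_j|,|c_l|\le3\vartheta$. This has probability at most $C\vartheta^2/\epsilon_1$. Since $\epsilon_1\le\ell_0\epsilon'$,
$$
\vartheta\,\mathbb P(\mathcal D)\le C\Lambda^7\epsilon_1\big(\epsilon_1+(\epsilon')^2\big)\le C\epsilon_1\epsilon'. \tag{11}
$$

*Step 4: the loss of margin.* On $\mathcal G\setminus\mathcal F_1$, we always have $h(t,u(t))\ge\eta-4m\vartheta$. If all channels are resolved, then $h(t,u(t))\ge\eta$.

Suppose also that $\mathcal D\cup\mathcal F_0$ does not occur, and that channel $j$ is unresolved at $t\in[0,T]$. Move from $t$ in the direction in which $|c_j|$ decreases. Its slope exceeds $r$ in magnitude, so we reach a zero $t^*$ with
$$
|t-t^*|\le2\vartheta/r\le2\sqrt{\epsilon_1}/\Lambda<\ell_1.
$$
On this segment, all other gains exceed $2\vartheta$ in magnitude. They keep their signs and are resolved at $t$. The slope $c_j'$ varies by at most $2\sqrt{\epsilon_1}\le r/2$, so its magnitude is at least $b_*=|c_j'(t^*)|/2$. The estimate $\hat b_j$ has the correct sign, because its error is at most $\Lambda\epsilon'<r$.

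Let $W(s)$ be the maximum of $W_J$ over the blocks of both kinds with $\operatorname{dist}(s,J)<(K+1)|J|$. It is lower semicontinuous in $s$. It involves a bounded number of blocks, so $\mathbb EW(s)^2\le C$. The blocks used at time $t$ occur in $W(t^*)$.

Apply Lemma 1 with $c=c_j$, $\bar c=c_0+\sum_{l\notin\{0,j\}}\chi_lc_l$ and
$$
e=\epsilon_1W(t^*),\qquad e'=(m+1)\epsilon'W(t^*),\qquad M=(m+1)\Lambda.
$$
It gives
$$
h(t,u(t))\ge\eta-C\frac{\epsilon_1\epsilon'W(t^*)^2}{|c_j'(t^*)|}-C\frac{\Lambda\vartheta^2}{c_j'(t^*)^2}. \tag{12}
$$

*Step 5: separating the margin from the loss.* Let $\zeta=(\mathbf c,\omega)$, and let $Y$ be $c_0(0)$ normalized to unit variance. Gaussian regression gives $\zeta=\tilde\zeta+Yg$, where $\tilde\zeta$ is independent of $Y$ and $g$ is deterministic. For every seminorm $N$, Jensen's inequality gives
$$
\mathbb EN(\tilde\zeta)^2\le\mathbb EN(\zeta)^2,\qquad N(g)^2\le\mathbb EN(\zeta)^2. \tag{13}
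$$
Let $\tilde W(s)$ be the seminorm $W(s)$ evaluated at $\tilde\zeta$. Then $\mathbb E\tilde W(s)^2\le C$ and $W(s)\le\tilde W(s)+C|Y|$. Define
$$
V_j(s)=\epsilon_1\epsilon'(1+\tilde W(s))^2+\Lambda\vartheta^2\frac{\mathbf 1\{|c_j'(s)|>r\}}{|c_j'(s)|},
$$
$$
Q=\vartheta\mathbf 1_{\mathcal D\cup\mathcal F_0}+\sum_{j=1}^m\sum_s\frac{V_j(s)}{|c_j'(s)|}.
$$
The inner sum runs over the zeros of $c_j$ in the interior of $I$ at which $|c_j'|>r$.

The events $\mathcal D$ and $\mathcal F_0$ depend only on the gains, so $Q$ is a function of $\tilde\zeta$. By Step 4, on $\mathcal G\setminus\mathcal F_1$,
$$
\inf_{0\le t<T}h(t,u(t))\ge\eta-C(1+|Y|)^2Q. \tag{14}
$$
This bound is uniform in $t$, so it also holds for the right-limit version of the input.

*Step 6: the expected loss.* The function $V_j$ is nonnegative and lower semicontinuous. Near a simple zero $s$, the set $\{|c_j|\le x\}$ has length $(2+o(1))x/|c_j'(s)|$ as $x\downarrow0$. Hence
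$$
\sum_s\frac{V_j(s)}{|c_j'(s)|}\le\liminf_{x\downarrow0}\frac1{2x}\int_IV_j(s)\mathbf 1\{|c_j(s)|\le x\}\,ds.
$$
Regressing $\tilde\zeta$ on $c_j(s)$ and arguing as in (13) shows that $\mathbb E[\tilde W(s)^2\mid c_j(s)=y]\le C$ for $|y|\le1$. Also, $c_j'(s)$ is independent of $c_j(s)$. For such $y$, therefore,
$$
\mathbb E[V_j(s)\mid c_j(s)=y]\le C\epsilon_1\epsilon'+C\Lambda\vartheta^2\log(1/r)\le C\epsilon_1\epsilon'.
$$
Here we used $\log(1/r)\le\Lambda$ and $\epsilon_1\le\ell_0\epsilon'$. The density of $c_j(s)$ is bounded. Fatou's lemma, (10) and (11) now give $\mathbb EQ\le C\epsilon_1\epsilon'$.

*Step 7: the risk.* The vector $g$ affects only $c_0$. That component is a positive multiple of $k_0(\cdot,0)$, so it is at least $1/C$ on $I$. Given $\tilde\zeta$, the margin $\eta$ thus increases in $Y$ with slope at least $1/C$. Consequently,
$$
\text{the set of }Y\text{ with }0<\eta\le x\text{ has length at most }Cx. \tag{15}
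$$
Splitting according to $n\le|Y|<n+1$ gives
$$
\mathbb P\big(0<\eta\le C(1+|Y|)^2Q\ \big|\ \tilde\zeta\big)\le CQ\sum_{n\ge0}(n+2)^2e^{-n^2/2}\le CQ.
$$
By (14), the risk is at most
$$
\mathbb P(\mathcal G^c)+\mathbb P(\mathcal F_1)+C\,\mathbb EQ\le C\epsilon_1\epsilon'.
$$
By Step 2, counting unsafe cautious excitations adds nothing outside $\mathcal G^c\cup\mathcal F_1$. ∎

### G. Proof of Theorem 1

Propositions 1–3, together with (4) and (5), give every claim except the upper bound on $R_{\rm c}$.

For that bound, sample as in the periodic variant with $U=2$. Use the estimates (8) from the last finished $0$-block. By Lemma 2, there is a constant $C_2$ such that, with probability at least $1-C\Delta$, every $0$-block meeting $I$ has $W_J\le C_2\sqrt\Lambda$.

Put $x=(m+1)C_2\sqrt\Lambda\,\epsilon_0$. Apply the right limit of $u_j=\operatorname{sgn}\hat c_j$, and raise the alarm when
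$$
\hat c_0+\sum_{j\ge1}|\hat c_j|\le x.
$$
On the stated event, (2) holds until the alarm, and an alarm before $T$ implies $\eta\le2x$. By (15), $\mathbb P(0<\eta\le2x)\le Cx$. The certified risk is therefore at most $C\Delta+Cx\le C\epsilon_0\sqrt\Lambda$. This scheme is admissible for every $U\ge2$. ∎
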